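# Generalization Bounds for Almost Every Density: Fast Rates without Curvature via Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng and Lam showed that distributionally robust optimization (DRO) over a ball covering the true distribution has an excess risk bound that depends on the hypothesis class only through the true loss function. Coverage requires a radius of order at least $n^{-1/2}$, and standard routes to faster rates assume curvature or low variance. We show that none of these conditions is needed at typical distributions. Fix an integral probability metric with equicontinuous test functions on a compact space, and any hypothesis class. For almost every density bounded away from zero and infinity, in the sense of prevalence, a bound of the same form holds for all large $n$ at radii that can be far too small for coverage. For the Gaussian kernel, when the true loss lies in the kernel space, the rate is $1/n$ up to logarithms. For Sobolev kernels and the 1-Wasserstein distance on the torus we find the exact exponent: on one fixed class, no learner improves it outside a negligible set of densities. In finite samples, we determine up to logarithms, for every such metric, the minimax rate after the most favorable random perturbation of the density of a given size. DRO attains that rate.

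## 1 Introduction

Consider a loss $\ell:\mathcal F\times\mathcal Z\to\mathbb R$ and $n$ iid observations from $P$, with empirical distribution $\hat P$. Write $\ell_f=\ell(f,\cdot)$ and $Qh=\int h\,dQ$. Let $f^*$ minimize $P\ell_f$, and call $\ell^*=\ell_{f^*}$ the true loss. The excess risk of a decision $f$ is
$$\mathcal E(f)=P\ell_f-P\ell^*.$$
Given a statistical distance $D$ and a radius $\eta$, DRO selects
$$\hat f\in\arg\min_{f\in\mathcal F}\ \sup_{Q\in\mathcal K}Q\ell_f,\qquad \mathcal K=\{Q: D(Q,\hat P)\le\eta\}.\tag{1}$$

Suppose $D$ is dual to a norm $\|\cdot\|_{\mathcal H}$, as are the maximum mean discrepancy (MMD) and the 1-Wasserstein distance. Zeng and Lam [1] proved that
$$\mathcal E(\hat f)\le 2\eta\|\ell^*\|_{\mathcal H}\quad\text{whenever }P\in\mathcal K.\tag{2}$$
The other losses in the class can be arbitrary. However, $P\in\mathcal K$ requires $\eta\gtrsim n^{-1/2}$. Zeng and Lam leave the rate $1/n$ as an open direction, and observe that existing results of that order rest on curvature conditions. Such conditions constrain the rest of the class, which (2) was meant to avoid.

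We show that, for sufficiently smooth kernels, fast rates are the typical behavior of (1) on every hypothesis class. A bound of the form (2) eventually holds at almost every density with the radii in the last column below, up to logarithms.

| Distance | Densities | Radius used in [1] | Radius at almost every density |
|---|---|---|---|
| MMD, Gaussian kernel | $L_\infty$ | $n^{-1/2}$ | $n^{-1}$ |
| MMD, Sobolev space $H^s$, $s>d/2$ | $L_\infty$ | $n^{-1/2}$ | $n^{-\min\{1,s/d\}}$ |
| MMD, Sobolev space $H^s$, $s>d/2$ | $H^q$, $q>d/2$ | $n^{-1/2}$ | $n^{-\min\{1,(s+q)/(2q+d)\}}$ |
| 1-Wasserstein | $L_\infty$ | $n^{-1/\max\{d,2\}}$ | $n^{-1/d}$ |

The first row is on $[0,1]^d$ and the others are on the $d$-dimensional torus. Densities are bounded away from zero, and the exceptional set may depend on the class. The last three exponents are optimal among all learners (Theorems 4.2 and 5.1).

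Behind these results is a finite-sample characterization. Let $\mathrm{fat}(t)$ be the fat-shattering dimension of the test functions defining $D$. An adversary chooses a density, which is then randomly perturbed by at most $\sigma$. For the best perturbation law, the minimax excess risk over classes with $\|\ell^*\|_{\mathcal H}\le1$ is, up to logarithms,
$$r(n,\sigma)=\sup_{t>0}\ t\,\min\Big\{1,\ \sqrt{\frac{\mathrm{fat}(t)}{n}},\ \frac{\mathrm{fat}(t)}{\sigma n}\Big\}\tag{3}$$
(Theorems 3.2 and 3.3). As $\sigma\to0$ this becomes the familiar worst-case expression. For fixed $\sigma>0$ the square root drops out.

Section 2 discusses earlier work, Section 3 gives the general results, and Sections 4 and 5 specialize them.

## 2 Related Work and Comparisons

### 2.1 Bounds with and without Coverage

MMD DRO was developed in [2, 3]. Dellaporta, Barp and Briol [4] extend (2) to contaminated and shifted data, and prove that its $n^{-1/2}$ term cannot be improved in the worst case. For the kernels above, we show that this worst case is asymptotically confined to a negligible set of densities.

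Radii too small for coverage are justified by Blanchet, Kang and Murthy [5] and by Gao [6], under assumptions on the whole class. In [5] the ball need only contain a distribution under which $f^*$ remains optimal. Our Theorem 3.1 uses a related idea. It finds in the ball an equal mixture of $P$ and a distribution under which $f^*$ is nearly optimal.

### 2.2 Fast Rates from Curvature

Fast rates for empirical risk minimization (ERM) [7] and divergence-based DRO [8] combine a complexity bound on the class with a curvature or variance condition. For finite-dimensional linear problems, Yang and Yuan [9] express local minimax regret through Jensen gaps of the optimal value, and obtain $1/n$ at smooth instances.

In finite dimensions, concave functions are twice differentiable almost everywhere by Alexandrov's theorem. Gancarova and Todd [10] show that optimizing a slightly wrong linear objective costs little on average, for any compact feasible set. Our setting is infinite-dimensional, the noise $\hat P-P$ need not have a density, and only one loss is assumed regular. The typical rate can then lie strictly between $n^{-1}$ and $n^{-1/2}$.

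### 2.3 Generic and Smoothed Analysis

We use the notion of almost every due to Christensen [11] and Hunt, Sauer and Yorke [12]. Fraysse [13] used it to show that classical nonparametric estimators typically converge no faster than the minimax rate. For excess risk, we find that the typical and worst-case rates can differ polynomially. Our finite-sample model follows the smoothed analysis of Spielman and Teng [14], except that we construct the perturbation law from the geometry of $D$.

## 3 General Results

**Geometry.** Let $\mathcal Z$ be a compact metric space and $\mathcal P$ its Borel probability measures. Let $\mathcal H\subset C(\mathcal Z)$ be a linear space containing the constants, with a seminorm $\|\cdot\|_{\mathcal H}$ that vanishes on constants. We assume that the unit ball is equicontinuous, and normalized so that the supremum of $\max h-\min h$ over it equals 2. Put
$$\mathcal G=\{g\in\mathcal H:\|g\|_{\mathcal H}\le1,\ \|g\|_\infty\le1\},\qquad \|w\|_*=\sup_{g\in\mathcal G}wg,\qquad D(Q,Q')=\|Q-Q'\|_*,$$
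where $w$ is a signed measure of mass zero. Then $D\le2$ and $|wh|\le\|w\|_*\|h\|_{\mathcal H}$. Up to scaling, this includes the 1-Wasserstein distance and MMD with a continuous nonconstant kernel. The map $z\mapsto\delta_z$ is continuous for $D$, which justifies our uses of Jensen's inequality for Lipschitz concave functions of measures.

Let $\mathrm{fat}(t)$ be the largest $k$ such that the restriction of $\mathcal G$ to some $k$ points contains $[-t,t]^k$. Since $\mathcal G$ is convex and symmetric, this is the usual fat-shattering dimension. It is finite by the Arzelà–Ascoli theorem. For $t<1$, the constants and a function of oscillation close to 2 give $\mathrm{fat}(t)\ge2$. Write $r_n=r(n,1)$. This is nonincreasing in $n$, and for $0<\sigma\le1$,
$$1/n\le r(n,\sigma)\le r_n/\sigma .\tag{4}$$

**Losses.** We assume only that each $\ell_f$ is Borel and bounded below. Our bounds involve the true loss through
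$$A(\eta)=\inf\{P(h-\ell^*)+\eta\|h\|_{\mathcal H}:\ h\in\mathcal H,\ h\ge\ell^*\}.$$
If $\ell^*\in\mathcal H$, then $A(\eta)\le\eta\|\ell^*\|_{\mathcal H}$. We set $A=\infty$ if $f^*$ or such an $h$ does not exist. Upper bounds apply to every solution of (1). The constants $C,c>0$ may change from line to line.

### 3.1 A DRO Bound without Coverage

Let $V(Q)=\inf_fQ\ell_f$, which is concave. For $M>0$ and a signed measure $\nu$ of mass one, define
$$V_M(\nu)=\sup_{Q\in\mathcal P}\{V(Q)-2M\|Q-\nu\|_*\}.$$
If $V_M$ is finite somewhere, then it is finite everywhere, concave and $2M$-Lipschitz. In that case put $F_M=V_M/(2M)$, and otherwise put $F_M=0$. For a concave 1-Lipschitz $F$, define the Jensen gap
$$J_{n,\lambda}(F,P)=F(P)-\mathbb E F\big(P+\lambda(\hat P-P)\big)\ge0 .$$

**Theorem 3.1 (A DRO Bound without Coverage).** *Let $k\ge1$ be an integer and $\lambda=36k$. Suppose that $A(\eta)<M\eta$ and $\eta\ge\max\{J_{n,\lambda}(F_M,P),\ \lambda/n\}$. Then $\mathcal E(\hat f)\le3M\eta$ with probability at least $1-3^{-k}$.*

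*Proof.* Choose $h\ge\ell^*$ and $\iota>0$ such that, with $\Delta=Ph-V(P)$,
$$\Delta+\eta\|h\|_{\mathcal H}+\iota\le M\eta.$$
For all $Q$ and $\nu$,
$$V(Q)\le Qh\le\nu h+M\|Q-\nu\|_* .\tag{5}$$
Hence $V_M(\nu)\le\nu h$. Also $V_M(P)\ge V(P)$, so $V_M$ is finite. The function
$$X(w)=V_M(P)+wh-V_M(P+w)$$
is convex and continuous, with $X(0)=0$ and $-M\eta\le X(w)\le3M\|w\|_*$.

*Step 1: concentration.* Let $N$ be the Minkowski functional of $\{X\le M\eta\}$. It is sublinear, and
$$N(w)\le\frac{3\|w\|_*}{\eta},\qquad N(w)\le\max\Big\{1,\frac{X(w)}{M\eta}\Big\}\le2+\frac{X(w)}{M\eta}.$$
Put $S_j=\frac\lambda n\sum_{i\le j}(\delta_{z_i}-P)$. Each increment has $N$-value at most 6. Since $\mathbb EX(S_n)=2MJ_{n,\lambda}(F_M,P)\le2M\eta$, we have $\mathbb EN(S_n)\le4$. Doob's inequality gives $\mathbb P[\max_{j\le n}N(S_j)>12]\le1/3$.

We now use the classical restart argument. Restart the walk whenever its displacement since the last restart has $N$-value above 12. Each completed stretch has $N$-value at most 18. By independence, $k$ restarts occur by time $n$ with probability at most $3^{-k}$. Outside that event $N(S_n)\le18k=\lambda/2$, and therefore
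$$X\big(2(\hat P-P)\big)\le M\eta .\tag{6}$$

*Step 2: a substitute for $P$ inside the ball.* Let $\nu=2\hat P-P$. By (6), $V_M(\nu)\ge\nu h-\Delta-M\eta$. So some $Q\in\mathcal P$ satisfies
$$V(Q)-2M\|Q-\nu\|_*\ge\nu h-\Delta-M\eta-\iota .\tag{7}$$
Together with (5), this gives $\|Q-\nu\|_*\le2\eta$. Since $(P+Q)/2-\hat P=(Q-\nu)/2$, the mixture $(P+Q)/2$ lies in $\mathcal K$. The optimality of $\hat f$ now yields
$$P\ell_{\hat f}+V(Q)\le2\sup_{Q'\in\mathcal K}Q'\ell_{\hat f}\le2\sup_{Q'\in\mathcal K}Q'h\le2\hat Ph+2\eta\|h\|_{\mathcal H}.$$
Bounding $V(Q)$ below by (7), we get $\mathcal E(\hat f)\le2\Delta+2\eta\|h\|_{\mathcal H}+\iota+M\eta\le3M\eta$. ∎

The Lipschitz estimate $J_{n,\lambda}\le\lambda\,\mathbb ED(\hat P,P)$ leads back to a covering radius. But $J_{n,\lambda}$ does not see the linear part of $F_M$, and it is typically much smaller.

### 3.2 Generalization Bounds under Random Perturbation

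**Theorem 3.2 (Smoothed Upper Bound).** *Fix $\mu\in\mathcal P$, $n\ge2$ and $\sigma,\delta,\beta\in(0,1/2]$. There is a random function $\xi$, with $|\xi|\le\sigma$ and $\mu\xi=0$, that has the following property. Take any hypothesis class, any $M>0$, any $\mu$-density $p_0$ with values in $[1/2,3/2]$, and any radius*
$$\eta\ge C\beta^{-1}\log^2(1/\delta)\,\log^6(n)\,r(n,\sigma),$$
*where $C$ is universal. With probability at least $1-\beta$ over $\xi$, the distribution $P=(p_0+\xi)\mu$ satisfies*
$$A(\eta)<M\eta\quad\Longrightarrow\quad\mathbb P[\mathcal E(\hat f)\le3M\eta]\ge1-\delta .$$

The premise holds whenever $\|\ell^*\|_{\mathcal H}<M$. Since $\mu$ is arbitrary and $p_0=1$ is allowed, any distribution can be the one perturbed. The law of $\xi$ does not depend on the class or on $p_0$, and the procedure (1) does not use $\mu$. The next theorem shows that changing the perturbation or the learner can gain only logarithms.

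**Theorem 3.3 (Smoothed Lower Bound).** *For $n\ge2$ and $\sigma\in(0,1/4]$, there are $\mu\in\mathcal P$ and a class with $\sup_f\|\ell_f\|_{\mathcal H}\le1$ such that the following holds. For every random $\xi$ with $|\xi|\le\sigma$ and $\mu\xi=0$, and every possibly randomized learner $\tilde f$, there is a density $p_0$ with values in $[1/2,3/2]$ for which, under $P=(p_0+\xi)\mu$,*
$$\mathbb P[\mathcal E(\tilde f)\ge c\,r(n,\sigma)]\ge1/6 .$$
*Here $c$ is universal, and the probability includes $\xi$.*

The proofs are in Appendices A and C. The idea of the upper bound is to build a perturbation whose law barely changes when sampling noise is added to it. Then every Lipschitz $F$ has a small Jensen gap on average.

A random walk with the noise as its step, stopped at a uniformly random time, has this near-invariance, as in Krylov–Bogolyubov averaging. However, it has no bounded density. We therefore split the walk according to the binary digits of the time and round each block to a bounded density. A block of length $2^j$ changes only once every $2^j$ steps, so its rounding error is discounted by $2^{-j}$. The accounting is the familiar amortized analysis of a binary counter.

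**Lemma 3.4 (Absorbing Noise).** *Let $w$ be an integrable random element of a separable seminormed space, and let $W_T$ be a sum of $T$ independent copies of $w$. Let $\pi_0,\dots,\pi_{L-1}$ be measurable maps of the space to itself, let $\pi_L=0$, and put $e_j=\mathbb E\|W_{2^j}-\pi_j(W_{2^j})\|$. Let*
$$\zeta=\sum_{j<L}b_j\pi_j(U_j),$$
*where $U_j\sim W_{2^j}$, the $b_j\in\{0,1\}$ are fair bits, and all of these and $w$ are independent. Then every 1-Lipschitz $\Phi$ satisfies*
$$|\mathbb E\Phi(\zeta+w)-\mathbb E\Phi(\zeta)|\le\sum_{j=0}^L2^{-j}e_j .$$

*Proof.* For $\tau\in\mathbb Z/2^L\mathbb Z$, let $\zeta_\tau$ be the sum obtained by taking the $b_j$ to be the binary digits of $\tau$. Suppose that $\tau$ ends in exactly $j$ ones, where $0\le j\le L$. Then
$$\zeta_\tau=\sum_{i<j}\pi_i(U_i)+R,\qquad\zeta_{\tau+1}=\pi_j(U_j)+R,$$
where $R$ involves only levels above $j$. The sum $U=w+\sum_{i<j}U_i$ has the law of $W_{2^j}$ and is independent of $R$. So $\pi_j(U)+R$ has the law of $\zeta_{\tau+1}$, and its expected distance from $\zeta_\tau+w$ is at most $\sum_{i\le j}e_i$.

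Now average over uniform $\tau$. Then $\tau+1$ is also uniform, and $\mathbb P[j\ge i]=2^{-i}$. ∎

### 3.3 Generalization Bounds for Almost Every Density

Let $E$ be a Banach space that contains the constants and embeds continuously in $L_\infty(\mu)$. Let $\mathcal D(E)$ be the set of probability densities in $E$ that are bounded away from zero. It is open in the hyperplane $\{p\in E:\mu p=1\}$.

A subset of this hyperplane is *shy* if it lies in a Borel set $\mathcal N$ with the following property: some random $\xi\in E$, with tight law and $\mu\xi=0$, satisfies $\mathbb P[p+\xi\in\mathcal N]=0$ for every $p$. Shy sets have empty interior and are closed under countable unions. In finite dimensions they are exactly the Lebesgue null sets [12]. *Almost every* means outside a shy set.

**Theorem 3.5 (Bounds for Almost Every Density).** *Fix $\mu\in\mathcal P$ and a hypothesis class. For almost every $p\in\mathcal D(L_\infty(\mu))$, the following holds under $P=p\mu$. For any deterministic radii $\eta_n\ge r_n\log^{14}n$, almost surely for all large $n$,*
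$$\mathcal E(\hat f_n)\le6\max\{A(\eta_n),\ \eta_n/n\}.\tag{8}$$
*If $\ell^*\in\mathcal H$, the right side is at most $6\eta_n\max\{\|\ell^*\|_{\mathcal H},1/n\}$.*

The proof, in Appendix B, adds up the perturbations of Theorem 3.2 over dyadic sample sizes.

## 4 Specialization to MMD DRO

### 4.1 Generalization Bounds

A $t$-shattered set of size $k$ gives $2^k$ functions that are $2t$-separated in the supremum norm. So $\mathrm{fat}(t)$ is bounded by a constant times the sup-norm metric entropy of $\mathcal G$ at scale $t/2$. For the Gaussian kernel on $[0,1]^d$ this entropy is $O(\log^{d+1}(2/t))$ [15]. Hence $r_n=O(1/n)$, and Theorem 3.5 gives the following.

**Corollary 4.1 (Gaussian Kernel).** *Fix a Gaussian kernel on $[0,1]^d$, a reference measure $\mu$ and a hypothesis class. Run MMD DRO with radius $n^{-1}\log^{15}n$. For almost every $p\in\mathcal D(L_\infty(\mu))$, if the true loss lies in the reproducing kernel Hilbert space, then $\mathcal E(\hat f_n)=O(n^{-1}\log^{15}n)$ almost surely.*

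For kernels of finite smoothness we obtain the exact exponent. We also treat smooth densities, which shows that the gain is not an artifact of the roughness of typical elements of $L_\infty$.

**Theorem 4.2 (Sobolev Kernels).** *Let $\mathcal Z=\mathbb T^d$, let $\mu$ be Lebesgue measure, and let $\mathcal H=H^s$ with $s>d/2$. Let $E=H^q$ with $q>d/2$, or let $E=L_\infty$ and $q=0$. Put*
$$\gamma=\min\Big\{1,\frac{s+q}{2q+d}\Big\}>\frac12 .$$

*(i) For every hypothesis class and almost every $p\in\mathcal D(E)$, the conclusion (8) holds with radii $\eta_n\ge n^{-\gamma}\log^{15}n$.*

*(ii) There is a class with $\sup_f\|\ell_f\|_{\mathcal H}\le1$ such that, for every learner $(\tilde f_n)$ and almost every $p\in\mathcal D(E)$,*
$$\mathbb P[\mathcal E(\tilde f_n)>n^{-\gamma}\log^{-8}n]\ge1/12\quad\text{for infinitely many }n.$$

The two parts are proved in Appendices B and C.

### 4.2 Extension to $\ell^*\notin\mathcal H$

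Shifting an approximation of $\ell^*$ upward shows that
$$A(\eta)\le\inf_{h\in\mathcal H}\{2\|\ell^*-h\|_\infty+\eta\|h\|_{\mathcal H}\}.$$
For example, take $\mathcal H=H^d(\mathbb T^d)$ and $\ell^*\in C^\alpha$ with $0<\alpha<d$. A smooth frequency cutoff at $R$ has uniform error $O(R^{-\alpha})$ and norm $O(R^{d-\alpha})$, so $A(\eta)=O(\eta^{\alpha/d})$. Thus one kernel and the one radius $n^{-1}\log^{15}n$ give the rate $n^{-\alpha/d}$, up to logarithms, at almost every density in $\mathcal D(L_\infty)$. The procedure does not need to know $\alpha$.

### 4.3 Strengths and Limitations Compared with ERM

The balls above miss $P$ with probability tending to one. Indeed, by the central limit theorem this happens whenever $\eta_n=o(n^{-1/2})$ and some $g\in\mathcal G$ has positive variance.

The radius nevertheless cannot be set to zero. Consider the class consisting of $0$ and all functions $1-2\cdot\mathbf 1_S$ with $S$ finite. Under every atomless $P$ the true loss is $0$, while ERM has excess risk 1 for all $n$.

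The exceptional set cannot be removed either. Take $g\in\mathcal G$ with $Pg=0$ and positive variance, and the class $\{0\}\cup\{1+\theta g:\theta\in\mathbb R\}$. Whenever $|\hat Pg|>\eta$, the robust objective prefers some $1+\theta g$, which has excess risk 1, to the true loss. A covering radius guards against such distributions, and a small radius does not.

Finally, the sample size from which (8) holds may depend on $P$, on the class and on the sample path. Theorem 3.2 is the uniform finite-sample statement. We have not optimized the powers of the logarithms.

## 5 Specialization to 1-Wasserstein DRO

**Theorem 5.1 (1-Wasserstein DRO).** *Let $\mathcal Z=\mathbb T^d$, let $\mu$ be Lebesgue measure, let $\mathcal H$ be the Lipschitz functions, and let $E=L_\infty$. Then both parts of Theorem 4.2 hold with $\gamma=1/d$.*

For $d=1$, the typical rate is $1/n$ up to logarithms. For $d\ge2$, the exponent $1/d$ in [1] cannot be improved by any learner, even at typical densities. The proof is given together with that of Theorem 4.2.

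## Appendix A. Proof of Theorem 3.2

Fix $\mu$, integers $n\ge2$ and $\Lambda\ge1$, and $\lambda\ge1$. Let $z_i\sim\mu$, and let $\varepsilon_i$ be uniform signs, all independent. Define
$$w=a\sum_{i\le4\Lambda n}\varepsilon_i(\delta_{z_i}-\mu),\qquad a=\frac{4\lambda}n,\qquad\Gamma(F,\nu)=F(\nu)-\mathbb EF(\nu+w).\tag{9}$$
Throughout, $F$ is concave and 1-Lipschitz. So $\Gamma(F,\nu)\ge0$ for every signed $\nu$ of mass one. We first replace the sampling noise by $w$, whose law does not depend on $P$.

**Lemma A.1.** *If $P\le\Lambda\mu$ and $n/2\le m\le n$, then $J_{m,\lambda}(F,P)\le2\Gamma(F,P)$.*

*Proof.* With $y_i\sim P$, put
$$\psi(l)=F(P)-\mathbb EF\Big(P+a\sum_{i\le l}\varepsilon_i(\delta_{y_i}-\mu)\Big).$$
By Jensen's inequality, $\psi$ is nonnegative and nondecreasing in $l$. It is convex in $a$ and vanishes at $a=0$, so it is also nondecreasing in $a$. Since $2\lambda/m\le a$, symmetrization for the convex function $-F(P+\cdot)$ gives $J_{m,\lambda}(F,P)\le\psi(n)$.

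Write $\mu$ as a mixture in which $P$ has weight $1/\Lambda$. The number $B$ of points in (9) drawn from this component has mean $4n$ and variance at most $4n$. Chebyshev's inequality gives $\mathbb P[B\ge n]\ge1/2$. Averaging out the signs of the other points, we get $\Gamma(F,P)\ge\mathbb E\psi(B)\ge\psi(n)/2$. ∎

Now fix $\sigma\in(0,1]$. Put $r=r(n,\sigma)$, $L=\lceil\log_2n\rceil$, $K=\log(\Lambda n)$, and
$$\mathcal B=\{\xi\mu:\ \|\xi\|_\infty\le\sigma/L,\ \mu\xi=0\}.$$

**Lemma A.2.** *Let $W_T$ be a sum of $T\le2n$ independent copies of $w$. Then*
$$\mathbb E\inf_{v\in\mathcal B}\|W_T-v\|_*\le CT\lambda^2\Lambda K^5r .$$

*Proof.* The sum $W_T$ has $m=4\Lambda nT$ terms, and $am=16\lambda\Lambda T$. Let $\mathcal G_0=\{g-\mu g:g\in\mathcal G\}$ and $\alpha=\sigma/(6Lam)\le1/2$.

*Step 1: duality.* If $\|\xi\|_\infty\le\sigma/(2L)$, then $(\xi-\mu\xi)\mu\in\mathcal B$. Its distance from $W_T$ is
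$$\sup_{g\in\mathcal G_0}\Big[a\sum_{i\le m}\varepsilon_ig(z_i)-\mu(\xi g)\Big].$$
The set of such $\xi$ is convex and weak\*-compact, and $\mathcal G_0$ is convex. By Sion's minimax theorem,
$$\inf_{v\in\mathcal B}\|W_T-v\|_*\le a\sup_{g\in\mathcal G_0}\Big[\sum_{i\le m}\varepsilon_ig(z_i)-3\alpha m\,\mu|g|\Big].\tag{10}$$

*Step 2: symmetrization.* Following the offset method of Liang, Rakhlin and Sridharan [16], put
$$\Omega(\mathcal U)=\mathbb E\sup_{g\in\mathcal U}\sum_{i\le m}\big(\varepsilon_ig(z_i)-\alpha|g(z_i)|\big).$$
An independent copy of the sample and the identity $x-3y=2(x-y)-(x+y)$ give
$$\mathbb E\sup_{g\in\mathcal G_0}\Big[\sum_i|g(z_i)|-3m\mu|g|\Big]\le2\,\mathbb E\sup_{g\in\mathcal G_0}\sum_i(2\varepsilon_i-1)|g(z_i)|\le4\Omega(|\mathcal G_0|),$$
where $|\mathcal G_0|=\{|g|:g\in\mathcal G_0\}$. So the mean of (10) is at most $a\Omega(\mathcal G_0)+2a\Omega(|\mathcal G_0|)$. It remains to prove $\Omega\le Cm\lambda K^5r$ for both classes.

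*Step 3: covering.* We use the theorem of Alon, Ben-David, Cesa-Bianchi and Haussler [17]. On any $m$ points and for $t\le1$, a $[-1,1]$-valued class has an $\ell_\infty$-cover of radius $t$ whose log-cardinality is at most $C(1+\mathrm{fat}(t/4))\log^2(2m/t)$.

Let $t_j=2^{1-j}$, and let $I\ge0$ be minimal with $t_I\le32r$. By (4), $I\le CK$. If $I=0$, then $\Omega\le2m\le32mr$ and we are done.

For $1\le j\le I$, put $u_j=\mathrm{fat}(t_j/8)/n$. Condition on the sample. Covering $\mathcal G$ and the constants at radius $t_j/2$ gives $t_j$-covers of both classes with log-cardinality at most $H_j=Cnu_jK^2$. Since $t_j/8>r$, definition (3) implies
$$t_j\min\{\sqrt{u_j},\ u_j/\sigma\}\le8r .\tag{11}$$

*Step 4: chaining.* For $v=(g(z_i))_{i\le m}$, obtain $v^j$ by soft-thresholding its nearest point in the $t_j$-cover at level $t_j$. Set $v^0=0$. Then $|v^j_i|\le|v_i|$ and $\|v-v^j\|_\infty\le2t_j$. The link $y=v^j-v^{j-1}$ takes at most $e^{2H_j}$ values, and
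$$\|y\|_\infty\le6t_j,\qquad\|y\|_2^2\le12t_j\|v\|_1.$$
Splitting the penalty $\alpha\|v\|_1$ equally among the levels bounds the conditional expectation defining $\Omega$ by
$$2mt_I+\sum_{j=1}^I\mathbb E_\varepsilon\max_y\Big[\langle\varepsilon,y\rangle-\frac{\alpha}{12It_j}\|y\|_2^2\Big].$$
For $b>0$ we have $\mathbb E\exp\{2b(\langle\varepsilon,y\rangle-b\|y\|_2^2)\}\le1$. So the $j$th term is at most $12It_jH_j/\alpha$. Dropping the penalty and using the sub-Gaussian maximal inequality, it is also at most $12t_j\sqrt{mH_j}$.

These two bounds are at most $Cm\lambda K^4t_ju_j/\sigma$ and $CmKt_j\sqrt{u_j}$, respectively. By (11), each term is at most $Cm\lambda K^4r$. Summing over $j$ finishes the proof. ∎

*Proof of Theorem 3.2.* Since $\mathcal G$ is totally bounded in the supremum norm, $\mathcal B$ is totally bounded in $\|\cdot\|_*$. In Lemma 3.4, let each $\pi_j$ with $j<L$ select a nearest point from a finite $r$-net of $\mathcal B$. Lemma A.2 gives $2^{-j}e_j\le C\lambda^2\Lambda K^5r$. The same bound holds for $j=L$, because elements of $\mathcal B$ have norm at most 1 and $2^{-L}\le1/n\le r$.

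We obtain $\zeta=\xi\mu$, where $\xi$ takes finitely many values, $|\xi|\le\sigma$ and $\mu\xi=0$. Applying Lemma 3.4 to $\Phi=F(\nu+\cdot)$ gives
$$\mathbb E\,\Gamma(F,\nu+\xi\mu)\le C\lambda^2\Lambda\log^6(\Lambda n)\,r(n,\sigma)\quad\text{for all }F\text{ and }\nu.\tag{12}$$
Take $\Lambda=2$, $\lambda=36\lceil\log(1/\delta)\rceil$, $F=F_M$ and $\nu=p_0\mu$. Lemma A.1 and Markov's inequality give $J_{n,\lambda}(F_M,P)\le\eta$ with probability at least $1-\beta$. Also $\eta\ge\lambda/n$ by (4). Theorem 3.1 now applies. ∎

## Appendix B. Upper Bounds for Almost Every Density

### B.1 Proof of Theorem 3.5

Fix $\Lambda$, and let $\Gamma_j$ be the gap (9) with $n=2^j$ and $\lambda=36j$. Apply (12) with $\sigma=j^{-2}$. With $E=L_\infty(\mu)$ and $\rho_n=r_n$, this gives independent $\xi_j$ such that $\mu\xi_j=0$ and
$$\sum_j\mathbb E\|\xi_j\|_E<\infty,\qquad\mathbb E\,\Gamma_j(F,\nu+\xi_j\mu)\le C_\Lambda j^{10}\rho_{2^j}\quad\text{for all }F,\nu.\tag{13}$$
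The sum $\xi=\sum_j\xi_j$ has compact range, so its law is tight.

Let $\mathcal N_\Lambda$ be the set of $p\in E$ with $\mu p=1$ for which
$$\max_{|i|\le2j}\Gamma_j(F_{2^i},p\mu)>j^{13}\rho_{2^j}\tag{14}$$
holds for infinitely many $j$. This set is Borel, since each gap is continuous in $p$.

Fix any $p_0$ and condition on all $\xi_l$ with $l\ne j$. By (13), Markov's inequality and a union bound, $p_0+\xi$ satisfies (14) with probability $O(j^{-2})$. The Borel–Cantelli lemma shows that $\mathcal N_\Lambda$ is shy. Hence so is $\bigcup_\Lambda\mathcal N_\Lambda$.

Take a density $p$ outside this union, and an integer $\Lambda\ge\|p\|_\infty$. We may assume $A<\infty$. Since $\eta_n\ge1/n$ for large $n$, we then have $A(\eta_n)/\eta_n=O(n)$. Let $M_n$ be the smallest integer power of two that exceeds $\max\{A(\eta_n)/\eta_n,1/n\}$.

For large $j$ and $2^{j-1}<n\le2^j$, we have $2^{-2j}\le M_n\le2^{2j}$. Lemma A.1 then gives
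$$J_{n,36j}(F_{M_n},P)\le2j^{13}\rho_{2^j}\le\rho_n\log^{14}n\le\eta_n .$$
Also $36j/n\le\eta_n$. By Theorem 3.1, (8) fails at $n$ with probability at most $3^{-j}$. Since $\sum_j2^j3^{-j}<\infty$, the proof is complete. ∎

### B.2 Proof of the Upper Bounds in Theorems 4.2 and 5.1

The sup-norm entropy of $\mathcal G$ is $O(t^{-d/s})$ for $H^s$ with $s>d/2$ [18], and $O(t^{-d})$ for Lipschitz functions [19]. When $E=L_\infty$, this gives $r_n=O(n^{-\gamma})$, and Theorem 3.5 applies.

Now let $E=H^q$. This space is separable, so all laws on it are tight. By the argument of Section B.1, it suffices to verify (13) with $\rho_n=n^{-\gamma}$.

Take $n=2^j$, $\lambda=36j$, $L=j$ and $\tau=j^{-3}$. Every Fourier coefficient of $W_T$ at a nonzero frequency has second moment $vT$, where $v=64\lambda^2\Lambda/n$. Put $x=vT/\tau^2$. Let $\pi$ retain the frequencies $0<|k|<R$, where $R=\max\{1,x^{-1/(2q+d)}\}$. Thus $\pi=0$ when $x\ge1$, and in particular when $T=2^L$.

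Summing second moments gives
$$\mathbb E\|\pi W_T\|_{H^q}\le C\tau,\qquad\mathbb E\|W_T-\pi W_T\|_*\le C\sqrt{vT}\,R^{d/2-s}\le C\tau x^\gamma .$$
The last inequality uses $\gamma\le(s+q)/(2q+d)$ when $x\le1$, and $\gamma\ge1/2$ when $x\ge1$. Since $\gamma\le1$,
$$\tau x^\gamma/T\le C_\Lambda\lambda^2\tau^{-1}n^{-\gamma}.$$
Apply Lemma 3.4 with these projections at $T=1,2,4,\dots,2^L$. It yields $\xi_j$ with $\mathbb E\|\xi_j\|_{H^q}\le Cj^{-2}$ and expected gap at most $C_\Lambda j^6n^{-\gamma}$. This proves (13). ∎

## Appendix C. Lower Bounds

Both constructions use quadratic scoring rules and the following form of Assouad's lemma.

**Lemma C.1.** *For $\varepsilon\in\{\pm1\}^k$, let $p_\varepsilon=\bar p+\kappa\sum_i\varepsilon_iu_i$ be $\mu$-densities bounded below by $b>0$. Suppose $\mu u_i^2\le1/k$ and $n\kappa^2\le kb/32$. If $\varepsilon$ is uniform, then any estimator based on $n$ samples gets at least $k/4$ signs wrong with probability at least $1/6$.*

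*Proof.* Densities that differ in one sign have $\chi^2$-divergence at most $4\kappa^2/(kb)$. Their $n$-fold products therefore have Kullback–Leibler divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. So the fraction of wrong signs has mean at least $3/8$. As it is at most 1, it is at least $1/4$ with probability at least $1/6$. ∎

### C.1 Proof of Theorem 3.3

Choose $t<1$ that attains at least a quarter of the supremum in (3). Let $k=\lfloor\min\{\mathrm{fat}(t),n\}/2\rfloor\ge1$. Then
$$t\min\{\sqrt{k/n},\ k/(\sigma n)\}\ge r(n,\sigma)/12 .$$
Take $t$-shattered points $x_1,y_1,\dots,x_k,y_k$, and let $\mu$ be uniform on them. Put $u_i=\mathbf 1_{\{x_i\}}-\mathbf 1_{\{y_i\}}$, $\kappa=\frac18\sqrt{k/n}$ and $\rho=\kappa+\sigma$.

For $\theta\in[-\rho,\rho]^k$, choose $g_\theta\in\mathcal G$ equal to $(t/\rho)\sum_i\theta_iu_i$ on these points. Define
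$$\ell_\theta=\frac{t}{2\rho k}\|\theta\|_2^2-g_\theta .$$
Then $\|\ell_\theta\|_{\mathcal H}\le1$. For $P\ll\mu$ and $m_i=kPu_i$,
$$P\ell_\theta=\frac t{2\rho k}\big(\|\theta-m\|_2^2-\|m\|_2^2\big).$$

Let $p_0=1+\kappa\sum_i\varepsilon_iu_i$, with uniform signs independent of $\xi$. Then $p_0+\xi\ge1/2$, and $m_i=\kappa\varepsilon_i+k\mu(\xi u_i)\in[-\rho,\rho]$. So the optimal decision is $m$.

Condition on $\xi$, and estimate $\varepsilon_i$ by the sign of $\tilde\theta_i-k\mu(\xi u_i)$, where $\tilde\theta$ is the learner's output. A wrong sign forces $|\tilde\theta_i-m_i|\ge\kappa$. By Lemma C.1, with probability at least $1/6$,
$$\mathcal E(\tilde\theta)\ge\frac{t\kappa^2}{8(\kappa+\sigma)}\ge c\,r(n,\sigma).$$
Some fixed $\varepsilon$ attains at least this probability. ∎

### C.2 Proof of the Lower Bounds in Theorems 4.2 and 5.1

In the Wasserstein case, set $s=1$ and $q=0$.

*The class.* Fix a nonzero $u\in C_c^\infty((0,1)^d)$ with $|u|\le1$ that is orthogonal to polynomials of degree at most $\lceil q\rceil$. For $j\ge1$, let $b_j=2^j$ if $\gamma<1$, and let $b_j=1$ if $\gamma=1$. Divide the torus into $k_j=b_j^d$ equal cubes. Let $u_{ji}$ be $u$ rescaled to the $i$th cube, with unchanged height. Put $m_{ji}(p)=k_j\mu(pu_{ji})$. Then
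$$\Big\|\sum_i\theta_iu_{ji}\Big\|_{H^\alpha}\le C_\alpha b_j^\alpha\max_i|\theta_i|\quad(\alpha\ge0),\qquad\frac1{k_j}\sum_im_{ji}(p)^2\le Cb_j^{-2q}\|p\|_{H^q}^2 .\tag{15}$$
For integer orders, the first estimate follows by differentiation and the second by polynomial approximation on each cube. Other orders follow by interpolation. The first estimate also holds for the Lipschitz norm, with $\alpha=1$.

Decisions are arrays $\theta$ with $|\theta_{ji}|\le R_j:=\sqrt j\,b_j^{-q}$. The losses are
$$\ell_\theta=\sum_j\omega_j\sum_{i\le k_j}\Big(\frac{\theta_{ji}^2}{2k_j}-\theta_{ji}u_{ji}\Big),\qquad\omega_j=cj^{-3}b_j^{q-s}.$$
The series converges uniformly, and (15) gives $\|\ell_\theta\|_{\mathcal H}\le1$ for small $c$. The risk separates over coordinates, so for every $j$,
$$\mathcal E(\theta)\ge\frac{\omega_j}{2k_j}\sum_{i:\,|m_{ji}|\le R_j}(\theta_{ji}-m_{ji})^2 .\tag{16}$$
By (15), the fraction of indices omitted from this sum is at most $C\|p\|_{H^q}^2/j$.

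*The exceptional set.* Let $n_j=\lceil2^{j(2q+d)}\rceil$. Let $G_j\subset\mathcal D(E)$ be the set of densities at which the claimed probability bound holds for $n=n_j$. That probability is lower semicontinuous in $p$, so $G_j$ is Borel. We must show that $\mathcal D(E)\setminus\limsup_jG_j$ is shy.

With independent uniform signs, put
$$\kappa_j=j^{-2}\sqrt{k_j/n_j},\qquad\xi_j=\kappa_j\sum_i\varepsilon_{ji}u_{ji},\qquad\xi=\sum_j\xi_j .$$
Since $\kappa_j\le j^{-2}b_j^{-q}$, we have $\|\xi_j\|_E\le Cj^{-2}$, so $\xi$ has compact range. Fix $p_0\in E$ with $\mu p_0=1$, and let $p=p_0+\xi$. The norm $\|p\|_{H^q}$ is bounded by a deterministic constant. Let $\mathcal A_j$ be the $\sigma$-field generated by $\xi_1,\dots,\xi_j$.

Suppose $p\in\mathcal D(E)$, say $p\ge2b>0$. For all large $j$, every continuation of $\xi_1,\dots,\xi_{j-1}$ gives a density that is at least $b$. Condition on all levels other than $j$. Lemma C.1 applies to level $j$ once $j^{-4}\le b/32$.

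Under this conditioning, $m_{ji}$ equals a known number plus $\kappa_j\varepsilon_{ji}\|u\|_2^2$. So with probability at least $1/6$, the learner is at least $\kappa_j\|u\|_2^2$ away from $m_{ji}$ on at least $k_j/4$ coordinates. For large $j$, at most $k_j/8$ coordinates are omitted from (16). On this event,
$$\mathcal E(\tilde f_{n_j})\ge c\,\omega_j\kappa_j^2\ge c\,j^{-7}\,\frac{b_j^{q-s+d}}{n_j}\ge c\,j^{-7}n_j^{-\gamma}>n_j^{-\gamma}\log^{-8}n_j .$$

A $[0,1]$-valued variable with mean at least $1/6$ is at least $1/12$ with probability at least $1/12$. Therefore, on the event $\{p\in\mathcal D(E)\}$,
$$\mathbb P[p\in G_j\mid\mathcal A_{j-1}]\ge1/12\quad\text{for all large }j.$$
For each $l$, Lévy's zero–one law says that $\mathbb P[p\in\bigcup_{i\ge l}G_i\mid\mathcal A_{j-1}]$ converges almost surely to the indicator of that event. On $\{p\in\mathcal D(E)\}$ the limit must therefore be 1. Hence $p_0+\xi$ lies in $\mathcal D(E)\setminus\limsup_jG_j$ with probability zero, for every $p_0$. ∎
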